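\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bF}{\mathbf{F}}

\title{Limits to Cross-Correlation in the Gneiting--Mat\'ern and Gneiting--Cauchy Space-Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Bourotte, Allard and Porcu gave sufficient conditions for the validity of their multivariate Gneiting--Mat\'ern and Gneiting--Cauchy covariances. We study how far these conditions can be relaxed. In the non-separable Gneiting--Mat\'ern model, the answer depends on the temporal smoothness parameter $a\in(0,1]$. For $a=1$ we give a necessary and sufficient condition for any number of variables. With a common scale parameter, it involves a single explicit matrix. For $a<1$ and two variables, we find the largest colocated correlation up to a factor depending only on $a$. Suppose moreover that one variable is smoother than the other and has at least as long a range. Then our upper bound has a closed form, it is attained if and only if $a\le 1/8$, and it is attained up to the sharp factor $\sqrt3/2$ for $a\le1/2$. With a common scale, as one smoothness parameter grows, the largest correlation decays polynomially if $a<1$ and exponentially if $a=1$. Finally, if validity is required for every temporal Bernstein function, the original Mat\'ern condition is necessary. The Cauchy condition is in general not necessary, and we give its exact replacement.

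\bigskip
\noindent{\bf Keywords} Colocated correlation; Complete monotonicity; Gneiting class; Mat\'ern covariance; Multivariate random fields; Stable densities.

\section{Introduction}

Weather and environmental records usually contain several variables observed at the same sites and dates. These variables may differ in smoothness and still be strongly correlated. A covariance model should accommodate both features, but positive definiteness sets them against each other. This article measures that conflict for the models of Bourotte, Allard and Porcu (2016). We start with the notation and the known results.

\medskip

A $p\times p$ matrix function $\mathbf C(\bh,u)$ on $\R^d\times\R$ is \emph{valid} if it is the covariance function of a stationary $p$-variate random field. We write $\mathbf A\succeq0$ when $\mathbf A$ is positive semidefinite. A smooth function $H$ on $(0,\infty)$ is completely monotone (CM) if $(-1)^nH^{(n)}\ge0$ for all $n\ge 0$. A symmetric matrix function $\mathbf H$ is CM if $\bv^\top\mathbf H\bv$ is CM for all $\bv\in\R^p$. A Bernstein function is a positive function with a CM derivative.

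\medskip

Building on Gneiting (2002), Bourotte et al.\ (2016) considered
\begin{equation}\label{eq:psi}
C_{ij}(\bh,u)=\frac{\rho_{ij}}{\psi(u^2)^{d/2}}\,
\varphi_{ij}\!\left(\frac{\|\bh\|^2}{\psi(u^2)}\right),\qquad i,j=1,\dots,p,
\end{equation}
where $\psi$ is a Bernstein function, continuous and positive at $0$. We take $\rho_{ij}=\rho_{ji}$ and $\rho_{ii}=1$, since variances do not affect validity. Given $\nu_i,r_i>0$ and $\nu_{ij}=(\nu_i+\nu_j)/2$, their two families are
\begin{align*}
\text{Mat\'ern:}\quad&\varphi_{ij}(t)=\frac{2^{1-\nu_{ij}}}{\Gamma(\nu_{ij})}(r_{ij}\sqrt t)^{\nu_{ij}}\mathcal K_{\nu_{ij}}(r_{ij}\sqrt t),
& r_{ij}^2&=(r_i^2+r_j^2)/2,\\
\text{Cauchy:}\quad&\varphi_{ij}(t)=(1+r_{ij}t^{\lambda/2})^{-\nu_{ij}},\quad 0<\lambda\le2,
& r_{ij}^{-1}&=(r_i^{-1}+r_j^{-1})/2.
\end{align*}
Their Theorems 1 and 2 state that (\ref{eq:psi}) is valid if, respectively,
\begin{equation}\label{eq:BAP}
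\left[\frac{\rho_{ij}\,r_{ij}^{2\nu_{ij}}}{\Gamma(\nu_{ij})}\right]\succeq0
\quad\text{(Mat\'ern)},\qquad
\left[\frac{\rho_{ij}\,r_{ij}^{-\nu_{ij}}}{\Gamma(\nu_{ij})}\right]\succeq0
\quad\text{(Cauchy)}.
\end{equation}
For data analysis they use the same conditions in the parametric model
\begin{equation}\label{eq:model}
C_{ij}(\bh,u)=\frac{\rho_{ij}}{(1+\alpha|u|^{2a})^{\tau}}\,
\varphi_{ij}\!\left(\frac{\|\bh\|^2}{(1+\alpha|u|^{2a})^{b}}\right).
\end{equation}
Throughout we assume $\alpha>0$, $0<a\le1$, $0<b\le1$ and $\tau\ge bd/2$. The separable case $b=0$ is a purely spatial problem and is left aside.

\medskip

In the spatial setting, Gneiting, Kleiber and Schlather (2010) characterized the valid bivariate Mat\'ern models and treated any number of variables with a common scale. Apanasovich, Genton and Sun (2012) and Emery, Porcu and White (2022) gave further sufficient conditions. Moreva and Schlather (2019) gave sufficient conditions of P\'olya type for bivariate Cauchy models in $\R$ and $\R^3$, with marginal exponents at most one.

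In the space-time setting, Zastavnyi and Porcu (2009) characterized the temporal functions that can be combined with every scalar CM function $\varphi$. They also found necessary conditions on $\varphi$. D\"orr and Schlather (2021) and Allard, Clarotto and Emery (2022) let the temporal structure depend on the variables. Emery and Porcu (2023) constructed extensions in which the spatial generator need not be CM. To our knowledge, none of these works determines which coefficients $\rho_{ij}$ are admissible in (\ref{eq:psi}) or (\ref{eq:model}).

\medskip

In this article we determine these coefficients exactly in three situations: for the Mat\'ern model (\ref{eq:model}) with $a=1$; for either family when (\ref{eq:psi}) must be valid for every $\psi$; and for the bivariate Mat\'ern model (\ref{eq:model}) with $a\le1/8$, when the smoother variable has at least as long a range. For two variables and any $a<1$, we determine the largest correlation up to a factor depending only on $a$. Section 2 treats any number of variables and Section 3 treats two. Section 4 gives numerical values, and Section 5 says what remains open. All proofs of the lemmas and theorems are in the Appendix.

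\section{Validity conditions for any number of variables}

Suppose that $\varphi_{ij}(t)=\int e^{-t\xi}m_{ij}({\rm d}\xi)$, where $m_{ij}=m_{ji}$ are probability measures on $(0,\infty)$. Both families above have this form. The spectral density of $\varphi_{ij}(\|\bh\|^2)$ is $f_{ij}(\|\boldsymbol\omega\|^2)$, where
\begin{equation}\label{eq:f}
f_{ij}(s)=\int(4\pi\xi)^{-d/2}e^{-s/(4\xi)}\,m_{ij}({\rm d}\xi),\qquad s>0.
\end{equation}
Put
\[
\delta=\tau-bd/2,\qquad F_{ij}(x)=x^{-\delta}f_{ij}(x^b),\qquad \bF(x)=[\rho_{ij}F_{ij}(x)],\qquad x>0.
\]
The function $\bF$ does not depend on $a$ or $\alpha$. The role of $a$ is to decide how much monotonicity is demanded of it.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[(a)] If (\ref{eq:model}) is valid, then $-\bF'(x)\succeq0$ for all $x>0$.
\item[(b)] If $t\mapsto\bF(t^a)$ is CM, then (\ref{eq:model}) is valid. For $a=1$ the converse holds.
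\end{enumerate}
\end{lemma}

Part (a) adapts to matrices a necessary condition of Zastavnyi and Porcu (2009, Theorem 4). For the Mat\'ern family, set
\[
\kappa_{ij}=\nu_{ij}+\frac d2,\qquad \mu_{ij}=\tau+b\nu_{ij}=\delta+b\kappa_{ij},\qquad
B_{ij}=\rho_{ij}\,r_{ij}^{2\nu_{ij}}\frac{\Gamma(\kappa_{ij})}{\Gamma(\nu_{ij})},
\]
and write $\kappa_i=\kappa_{ii}$, $\mu_i=\mu_{ii}$. The usual formula for the Mat\'ern spectral density gives
\begin{equation}\label{eq:FM}
\rho_{ij}F_{ij}(x)=\pi^{-d/2}B_{ij}\,x^{-\delta}(r_{ij}^2+x^b)^{-\kappa_{ij}}.
\end{equation}
We also need the entire function of Prabhakar (1971),
\[
E^{k}_{\theta,\ell}(z)=\sum_{n\ge0}\frac{k(k+1)\cdots(k+n-1)}{n!\,\Gamma(\ell+\theta n)}\,z^n .
\]

\begin{theorem}\label{th:M}
The Mat\'ern model (\ref{eq:model}) is valid if
\begin{equation}\label{eq:critM}
\left[B_{ij}\,E^{\kappa_{ij}}_{ab,\,a\mu_{ij}}(-r_{ij}^2z)\right]\succeq0\qquad\text{for all }z\ge0.
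\end{equation}
This condition is implied by (\ref{eq:BAP}), and it is necessary when $a=1$. If $r_1=\dots=r_p$, it is equivalent to
\begin{equation}\label{eq:single}
\left[\rho_{ij}\,\frac{\Gamma(\nu_{ij}+d/2)}{\Gamma(\nu_{ij})\,\Gamma\{a(\tau+b\nu_{ij})\}}\right]\succeq0 .
\end{equation}
\end{theorem}

Take $a=b=1$ and $\tau=d/2$. Then $\mu_{ij}=\kappa_{ij}$, and (\ref{eq:critM}) at $z=0$ is exactly (\ref{eq:BAP}). Hence, whatever the scales, \emph{the Mat\'ern condition of Bourotte et al.\ is necessary for (\ref{eq:psi}) to be valid for every $\psi$}. At the other extreme, letting $b\to0$ in (\ref{eq:single}) gives the spatial condition of Gneiting et al.\ (2010). For $a=1$ and a common scale, the factor $1/\Gamma(\tau+b\nu_{ij})$ is thus the exact cost of non-separability.

\medskip

The Cauchy condition can be weakened even if $\psi$ is left arbitrary.

\begin{theorem}\label{th:C}
For the Cauchy family and any fixed $d\ge1$, the following are equivalent:
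\begin{enumerate}
\item[(a)] model (\ref{eq:psi}) is valid for every Bernstein function $\psi$, continuous and positive at $0$;
\item[(b)] model (\ref{eq:psi}) is valid for $\psi(t)=1+t$;
\item[(c)] $\big[\rho_{ij}\,r_{ij}^{-\nu_{ij}}E^{\nu_{ij}}_{\lambda/2,\,\lambda\nu_{ij}/2}(-z/r_{ij})\big]\succeq0$ for all $z\ge0$.
\end{enumerate}
If $r_1=\dots=r_p$, they are also equivalent to $[\rho_{ij}/\Gamma(\lambda\nu_{ij}/2)]\succeq0$.
\end{theorem}

With a common scale, $\Gamma(\nu_{ij})$ in (\ref{eq:BAP}) is therefore replaced by $\Gamma(\lambda\nu_{ij}/2)$. For $p=2$ this is a strict gain whenever $\lambda<2$ and $\nu_1\ne\nu_2$. Indeed, the second derivative of $\nu\mapsto\log\Gamma(\theta\nu)$ is $\sum_{n\ge0}(\nu+n/\theta)^{-2}$, which increases strictly with $\theta$.

\section{The largest colocated correlation of two variables}

Let $p=2$. The values of $\rho_{12}$ for which (\ref{eq:model}) is valid form an interval $[-\rho^*,\rho^*]$. By Lemma \ref{lem:mono}(a),
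\begin{equation}\label{eq:bar}
\rho^*\le\bar\rho:=\inf_{x>0}\frac{\{F_{11}'(x)F_{22}'(x)\}^{1/2}}{|F_{12}'(x)|}.
\end{equation}
For $a=1$, validity constrains every derivative of $\bF$. For $a<1$, the first derivative already determines $\rho^*$ up to a constant.

\begin{theorem}\label{th:const}
For each $a\in(0,1)$ there is $c_a>0$, depending on $a$ only, such that
\[
c_a\,\bar\rho\le\rho^*\le\bar\rho
\]
for all $d,\alpha,b,\tau$ and all probability measures $m_{11},m_{12},m_{22}$ on $(0,\infty)$. For $a\le1/2$ one can take $c_a=1-2/(\pi e)>0.76$.
\end{theorem}

This covers Mat\'ern and Cauchy entries with arbitrary $\nu_{12}$ and $r_{12}$. We now return to the Mat\'ern family of Section 1. Define
\[
R(x,x')=\frac{\Gamma\{(x+x')/2\}}{\{\Gamma(x)\Gamma(x')\}^{1/2}},\qquad
\rho_0=R(\nu_1,\nu_2)\frac{r_1^{\nu_1}r_2^{\nu_2}}{r_{12}^{2\nu_{12}}},\qquad
\rho_S=\frac{\rho_0}{R(\kappa_1,\kappa_2)} .
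\]
Condition (\ref{eq:BAP}) reads $|\rho_{12}|\le\rho_0$, and $B_{12}/(B_{11}B_{22})^{1/2}=\rho_{12}/\rho_S$. Differentiating (\ref{eq:FM}) gives
\begin{equation}\label{eq:barM}
\bar\rho=\rho_S\inf_{s>0}\frac{\{D_{11}(s)D_{22}(s)\}^{1/2}}{D_{12}(s)},\qquad
D_{ij}(s)=\frac{\mu_{ij}s+\delta r_{ij}^2}{(r_{ij}^2+s)^{\kappa_{ij}+1}} .
\end{equation}
Suppose that the smoother variable has a range $1/r_i$ at least as long as the other. Then $\rho_S$ is the largest correlation in the purely spatial model (Gneiting et al., 2010), and the space-time problem has sharp answers.

\begin{theorem}\label{th:sharp}
In the bivariate Mat\'ern model (\ref{eq:model}), let $\nu_1<\nu_2$ and $r_1\ge r_2$. Then
\begin{equation}\label{eq:sandwich}
\rho_S\,R(a\mu_1,a\mu_2)\ \le\ \rho^*\ \le\ \bar\rho=\rho_S\,\frac{2\sqrt{\mu_1\mu_2}}{\mu_1+\mu_2},
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] If $a=1$, the lower bound is an equality.
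\item[(b)] The upper bound is an equality if and only if $a\le1/8$.
\item[(c)] If $a\le1/2$, then $\rho^*\ge(\sqrt3/2)\,\bar\rho$. For $a=1/2$, no larger constant works for all $\nu_2$.
\end{enumerate}
\end{theorem}

The threshold $1/8$ depends neither on the dimension nor on the other parameters. It comes from a log-convexity property of the symmetric stable law of index $1/4$. Stirling's formula gives $R(x,x')\asymp (x')^{x/2-1/4}\,2^{-x'/2}$ as $x'\to\infty$, so Theorems \ref{th:const} and \ref{th:sharp} have the following consequence.

\begin{corollary}
In the bivariate Mat\'ern model (\ref{eq:model}), let $r_1=r_2$ and $\nu_2\to\infty$, with the other parameters fixed. Then $\rho_0=2^{-\nu_2/2+O(\log\nu_2)}$, whereas
\[
\rho^*\asymp\nu_2^{-(d+2)/4}\quad\text{if }a<1,\qquad\qquad
\rho^*=2^{-b\nu_2/2+O(\log\nu_2)}\quad\text{if }a=1 .
\]
\end{corollary}

Thus (\ref{eq:BAP}) can lose an exponentially large factor, and Theorem \ref{th:const} is false at $a=1$.

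\section{Numerical illustration}

Table \ref{tab} evaluates Theorem \ref{th:sharp} for $d=2$, $\tau=1$ and $b=0.8$, the values in the simulation study of Bourotte et al.\ (2016). For the Cauchy family with a common scale, $\lambda=1$, $\nu_1=1$ and $\nu_2=9$, Theorem \ref{th:C} raises the bound on $|\rho_{12}|$ from $0.120$ to $0.293$.

\begin{table}[ht]
\centering
\begin{tabular}{r|c|ccc|c}
\hline\hline
$\nu_2$ & $\rho_0$ & $\rho^*$, $a=1$ & $\rho^*$, $a=1/2$ & $\rho^*=\bar\rho$, $a\le1/8$ & $\rho_S$\\
\hline
1.5 & 0.798 & 0.816 & $\ge0.832$ & 0.844 & 0.866\\
2.5 & 0.577 & 0.616 & $\ge0.661$ & 0.694 & 0.745\\
5.5 & 0.208 & 0.262 & $\ge0.387$ & 0.447 & 0.553\\
10.5 & 0.037 & 0.064 & $\ge0.242$ & 0.280 & 0.417\\
\hline\hline
\end{tabular}
\caption{Largest colocated correlation for $\nu_1=0.5$ and $r_1=r_2$, compared with the bound $\rho_0$ from (\ref{eq:BAP}) and the purely spatial bound $\rho_S$.\label{tab}}
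\end{table}

The gain is much smaller when the smoother variable has a clearly shorter range. Let $\nu_1<\nu_2$ and $r_2^2/r_1^2\ge\kappa_2/\kappa_1$. For some $s\ge0$, the numbers $r_{ij}^2+s$ are proportional to $\kappa_{ij}$. The spatial spectral density at $\|\boldsymbol\omega\|^2=s$ then forces
\[
\left(\frac{\rho^*}{\rho_0}\right)^2\le
\frac{\Gamma(\kappa_1)\kappa_1^{-\kappa_1}\,\Gamma(\kappa_2)\kappa_2^{-\kappa_2}}{\{\Gamma(\kappa_{12})\kappa_{12}^{-\kappa_{12}}\}^2}
\le\frac{\kappa_{12}^2}{\kappa_1\kappa_2},
\]
where the second inequality holds because $\Gamma(\kappa+1)\kappa^{-\kappa}$ is log-concave. The full model that Bourotte et al.\ fitted to French weather data has smoothness parameters $0.64,\,0.84,\,0.30$ and ranges $239,\,224,\,322$ km. All three pairs fall in this regime. At those values, no pairwise bound can be raised by as much as $2\%$.

\section{Discussion}

The Mat\'ern condition (\ref{eq:BAP}) cannot be improved uniformly in $\psi$, because $\psi(t)=1+t$ already forces it. With a common scale, (\ref{eq:single}) gives a condition adapted to $a$, $b$ and $\tau$ at no extra computational cost. It is still parameterized by an arbitrary correlation matrix.

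\medskip

Some questions remain. For $1/8<a<1$ we bracket $\rho^*$ but have no closed form. For $a<1$ and $p\ge3$, our necessary and sufficient conditions need not coincide. We also do not know whether $\rho^*=\bar\rho$ for $a\le1/8$ when the smoother variable has the shorter range.

\section*{Appendix}

We use Bernstein's theorem, which identifies CM functions with Laplace transforms of positive measures, and the uniqueness of Laplace transforms. We also use three standard facts (Schilling, Song and Vondra\v cek, 2012). Products of CM functions are CM. A CM function of a Bernstein function is CM. If $H'$ is CM, then so is $e^{-H}$. In particular each $F_{ij}$ is CM, and it vanishes at infinity.

\medskip

Two preliminary observations serve for all the theorems. First, with $y=1+\alpha|u|^{2a}$,
\[
C_{ij}(\bh,u)=\int_{\R^d}e^{{\rm i}\boldsymbol\omega^\top\bh}\,\rho_{ij}\,y^{-\delta}f_{ij}(\|\boldsymbol\omega\|^2y^b)\,{\rm d}\boldsymbol\omega .
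\]
The matrix multiplying the exponential is $x^\delta\bF(xy)$, where $x=\|\boldsymbol\omega\|^{2/b}$. By Schlather (2010, Proposition 4), $\mathbf C$ is valid if and only if the integral of this matrix over each Borel set of frequencies is a matrix-valued covariance in $u$. Using continuity in $\boldsymbol\omega\neq\mathbf 0$ and rescaling time, we see that (\ref{eq:model}) is valid if and only if
\begin{equation}\label{eq:red}
u\mapsto\bF(x+|u|^{2a})\ \text{ is a matrix-valued covariance on $\R$ for every }x>0 .
\end{equation}
This function is real, even and symmetric. By polarization and Cram\'er's theorem, (\ref{eq:red}) is equivalent to the positive definiteness of $\bv^\top\bF(x+|u|^{2a})\bv$ for all $\bv\in\R^p$ and $x>0$.

Second, let $c>0$ and $0<\theta\le1$. The derivative of $-\log(1+ct^{-\theta})$ is the CM function $c\theta/\{t(c+t^\theta)\}$. So every non-negative power of $1+ct^{-\theta}$ is CM. The function $q(t)=(c+t^\theta)^{1/\theta}$ has derivative $(1+ct^{-\theta})^{1/\theta-1}$. Therefore
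\begin{equation}\label{eq:q}
q\text{ is a Bernstein function, and }\{q(t)/t\}^\eta\text{ is CM for all }\eta\ge0 .
\end{equation}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:mono}}

Let $H=\bv^\top\bF\bv$. A positive definite function is largest at the origin, so (\ref{eq:red}) makes $H$ non-increasing. This proves (a).

Suppose that $H(t^a)$ is CM. Composing with the Bernstein function $(x+t^a)^{1/a}$ shows that $H(x+t^a)$ is CM. It is finite at $t=0$, so $H(x+|u|^{2a})$ is a mixture of Gaussian covariances, and (\ref{eq:red}) holds.

Conversely, let $a=1$ and assume (\ref{eq:red}). The function $K(u)=H(x+u^2)$ is smooth and positive definite. Hence $(-1)^nK^{(2n)}(0)$ is an even moment of its spectral measure, and is non-negative. Since $K^{(2n)}(0)=\{(2n)!/n!\}H^{(n)}(x)$, the function $H$ is CM. \hfill$\square$

\medskip

Theorems \ref{th:M} and \ref{th:C} both rest on the next lemma.

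\begin{lemma}\label{lem:prab}
Let $0<\theta\le1$, $\eta\ge0$, $k_i>0$, $k_{ij}=(k_i+k_j)/2$ and $\ell_{ij}=\eta+\theta k_{ij}$. Let $[A_{ij}]$ and $[c_{ij}]$ be real symmetric matrices with $c_{ij}>0$. Then
$\mathbf H(t)=[A_{ij}t^{-\eta}(c_{ij}+t^\theta)^{-k_{ij}}]$ is CM if and only if
\[
\big[A_{ij}E^{k_{ij}}_{\theta,\ell_{ij}}(-c_{ij}z)\big]\succeq0\qquad\text{for all }z\ge0 .
\]
If all $c_{ij}$ equal $c$, this holds if and only if $[A_{ij}/\Gamma(\ell_{ij})]\succeq0$.
\end{lemma}

\noindent\emph{Proof.} For $t^\theta>c$ and $\ell=\eta+\theta k$, the binomial series and termwise integration give
\[
t^{-\eta}(c+t^\theta)^{-k}=\int_0^\infty e^{-t\xi}\,\xi^{\ell-1}E^k_{\theta,\ell}(-c\xi^\theta)\,{\rm d}\xi .
\]
The left side is CM. By uniqueness, the right side is its Bernstein representation and holds for all $t>0$. Thus $\mathbf H$ is CM if and only if its matrix of continuous densities is positive semidefinite at each $\xi>0$. The factor $\xi^{\ell_{ij}-1}$ is removed by a diagonal congruence, which proves the first claim.

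Taking $z=0$ shows that $[A_{ij}/\Gamma(\ell_{ij})]\succeq0$ is necessary. Conversely, this condition makes
\[
\mathbf H_0(t)=[A_{ij}t^{-\ell_{ij}}]=\int_0^\infty e^{-t\xi}\left[\frac{A_{ij}}{\Gamma(\ell_{ij})}\,\xi^{\ell_{ij}-1}\right]{\rm d}\xi
\]
a CM matrix function. If all $c_{ij}$ equal $c$, then $\mathbf H(t)=\{q(t)/t\}^\eta\,\mathbf H_0\{q(t)\}$, which is CM by (\ref{eq:q}). \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:M}}

Apply Lemma \ref{lem:prab} with $\theta=ab$, $\eta=a\delta$, $k_i=\kappa_i$, $c_{ij}=r_{ij}^2$ and $A_{ij}=B_{ij}$. By (\ref{eq:FM}), condition (\ref{eq:critM}) says that $\bF(t^a)$ is CM. For a common scale $r$ it reduces to (\ref{eq:single}), after a diagonal congruence removes $r^{2\nu_{ij}}$. Lemma \ref{lem:mono}(b) gives sufficiency, and necessity for $a=1$. Finally,
\[
\pi^{d/2}\bF(t^a)=\int_0^\infty\left[\frac{B_{ij}}{\Gamma(\kappa_{ij})}\,\xi^{\kappa_{ij}-1}e^{-r_{ij}^2\xi}\right]t^{-a\delta}e^{-\xi t^{ab}}\,{\rm d}\xi .
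\]
Under (\ref{eq:BAP}) the matrix in brackets is positive semidefinite, so $\bF(t^a)$ is CM. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:C}}

Apply Lemma \ref{lem:prab} with $\theta=\lambda/2$, $\eta=0$, $k_i=\nu_i$, $c_{ij}=1/r_{ij}$ and $A_{ij}=\rho_{ij}r_{ij}^{-\nu_{ij}}$. This gives the common-scale form of (c). It also shows that (c) holds if and only if $[\rho_{ij}\varphi_{ij}]$ is CM, that is, if and only if the measure $m_\bv=\sum_{i,j}v_iv_j\rho_{ij}m_{ij}$ is positive for every $\bv\in\R^p$.

In that case (\ref{eq:psi}) is a mixture, with positive semidefinite matrix weights, of the covariances $\psi(u^2)^{-d/2}\exp\{-\xi\|\bh\|^2/\psi(u^2)\}$ of Gneiting (2002). It is therefore valid, as in Lemma 1 of Bourotte et al.\ (2016). So (c) implies (a), which implies (b).

Statement (b) concerns model (\ref{eq:model}) with $\alpha=a=b=1$ and $\delta=0$. If it holds, then by Lemma \ref{lem:mono}(b) and (\ref{eq:f}) the function $s\mapsto\int(4\pi\xi)^{-d/2}e^{-s/(4\xi)}m_\bv({\rm d}\xi)$ is CM. Uniqueness of Laplace transforms gives $m_\bv\ge0$, which is (c). \hfill$\square$

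\medskip
\noindent\textbf{A spectral criterion for $a<1$}

Fix $\gamma$ with $2a\le\gamma<2$. Let $P_z(w)$ be the stable density with characteristic function $\exp(-z|u|^\gamma)$. It is a scale mixture of centered normal densities, hence positive and decreasing in $w\ge0$. Integration by parts and scaling give, for $z,w>0$,
\begin{equation}\label{eq:g}
g(z):=\frac{\pi P_z(1)}{z}=\int_0^\infty e^{-zt}\sin(t^{1/\gamma})\,{\rm d}t,
\qquad P_z(w)=\frac{z\,g(zw^{-\gamma})}{\pi w^{1+\gamma}} .
\end{equation}
The tail expansion of stable densities (Bergstr\"om, 1952) states that, as $z\to0$,
\begin{equation}\label{eq:exp}
g(z)=g_0-g_1z+\tfrac12g_2z^2+O(z^3),\qquad
g_k=\gamma\,\Gamma\{(k+1)\gamma\}\sin\frac{(k+1)\pi\gamma}2 .
\end{equation}
We set $g(0)=g_0$, which is positive. As $z\to\infty$, $z^{1+1/\gamma}g(z)=\pi P_1(z^{-1/\gamma})\to\pi P_1(0)>0$. Hence, with constants depending only on $\gamma$,
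\begin{equation}\label{eq:asymp}
g(z)\asymp(1+z)^{-1-1/\gamma},\qquad z\ge0 .
\end{equation}

For a CM function $H(t)=\int e^{-t\xi}M({\rm d}\xi)$ and $\varepsilon>0$, put $L_\varepsilon[H]=\int g(\varepsilon\xi)M({\rm d}\xi)$. The function $\phi_{ij}(t)=F_{ij}(x+t^{2a/\gamma})$ is the Laplace transform of a finite measure $M_{ij}$ on $(0,\infty)$. So $F_{ij}(x+|u|^{2a})=\phi_{ij}(|u|^\gamma)$ has the even spectral density
\[
\int P_\xi(w)\,M_{ij}({\rm d}\xi)=\frac{L_\varepsilon[-\phi_{ij}']}{\pi w^{1+\gamma}},\qquad w>0,\quad \varepsilon=w^{-\gamma}.
\]
It is finite and continuous because $zg(z)$ is bounded. By (\ref{eq:red}) and Cram\'er's theorem, the bivariate model is valid if and only if
\begin{equation}\label{eq:crit}
\rho_{12}^2\,L_\varepsilon[-\phi_{12}']^2\le L_\varepsilon[-\phi_{11}']\,L_\varepsilon[-\phi_{22}']\qquad\text{for all }x,\varepsilon>0 .
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{th:const}}

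Suppose that $cg\le\tilde g\le g$, where $c>0$ and $\tilde g(z)=\int_0^\infty e^{-zt}\chi(t)\,{\rm d}t$ with $\chi\ge0$. By Tonelli's theorem, every CM function $H$ satisfies
\[
cL_\varepsilon[H]\le\int_0^\infty H(\varepsilon t)\chi(t)\,{\rm d}t\le L_\varepsilon[H].
\]
By (\ref{eq:bar}) and the chain rule, $\bar\rho\,|\phi_{12}'|\le(\phi_{11}'\phi_{22}')^{1/2}$. The Cauchy--Schwarz inequality now gives
\[
c\bar\rho\,L_\varepsilon[-\phi_{12}']\le\int_0^\infty\{\phi_{11}'(\varepsilon t)\phi_{22}'(\varepsilon t)\}^{1/2}\chi(t)\,{\rm d}t
\le\big(L_\varepsilon[-\phi_{11}']\,L_\varepsilon[-\phi_{22}']\big)^{1/2}.
\]
So $\rho^*\ge c\bar\rho$ by (\ref{eq:crit}). For any $a<1$, take $\gamma=2a$. By (\ref{eq:asymp}), a multiple of $(1+z)^{-1-1/\gamma}$ serves as $\tilde g$. For $a\le1/2$, take instead $\gamma=1$, so that $g(z)=1/(1+z^2)$, and let
\[
\tilde g(z)=\int_0^{\pi/2}e^{-zt}\sin t\,{\rm d}t=(1-ze^{-\pi z/2})\,g(z).
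\]
The maximum of $ze^{-\pi z/2}$ is $2/(\pi e)$, which gives the stated constant. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:sharp}}

Write $\rho_\infty=\rho_S\sqrt{\mu_1\mu_2}/\mu_{12}$. Letting $s\to\infty$ in (\ref{eq:barM}) gives $\rho^*\le\bar\rho\le\rho_\infty$.

\medskip
\noindent\emph{Step 1: for lower bounds on $\rho^*/\rho_S$, one may assume a common scale.}
Fix $x>0$ and put $y=x+|u|^{2a}$. For $\xi>0$, the function $y^{-\delta}e^{-\xi y^b}$ is CM in $u^2$. It is thus a covariance in $u$, with spectral measure $N_\xi$, say. For a Borel set $W\subset\R$, let
\[
I(\kappa,c)=\int_0^\infty\xi^{\kappa-1}e^{-c\xi}N_\xi(W)\,{\rm d}\xi .
\]
The spectral measure of $y^{-\delta}(c+y^b)^{-\kappa}$ gives $W$ the mass $I(\kappa,c)/\Gamma(\kappa)$. By (\ref{eq:FM}) and (\ref{eq:red}), validity means that
\begin{equation}\label{eq:I}
(\rho_{12}/\rho_0)^2\,I(\kappa_{12},r_{12}^2)^2\le I(\kappa_1,r_1^2)\,I(\kappa_2,r_2^2)\qquad\text{for all }x\text{ and }W.
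\end{equation}
We may discard the sets $W$ for which $I$ vanishes. Let $X_i$ have density proportional to $\xi^{\kappa_i-1}e^{-r_{12}^2\xi}N_\xi(W)$. The likelihood ratio of $X_2$ to $X_1$ is increasing, so $\E X_2\ge\E X_1$. With $\Delta=(r_1^2-r_2^2)/2\ge0$, Jensen's inequality yields
\[
\frac{I(\kappa_1,r_1^2)\,I(\kappa_2,r_2^2)}{I(\kappa_1,r_{12}^2)\,I(\kappa_2,r_{12}^2)}
=\E e^{-\Delta X_1}\,\E e^{\Delta X_2}\ge e^{\Delta(\E X_2-\E X_1)}\ge1 .
\]
By (\ref{eq:I}), replacing both scales by $r_{12}$ cannot increase $\rho^*/\rho_0$. The ratio $\rho_S/\rho_0$ does not depend on the scales, so the claim follows.

Condition (\ref{eq:single}) now gives the lower bound in (\ref{eq:sandwich}). For $a=1$, condition (\ref{eq:critM}) at $z=0$ gives the reverse inequality. This proves (a).

\medskip
\noindent\emph{Step 2: a four-point inequality suffices.}
Suppose that, for some $\gamma\in[2a,2)$ and $c>0$,
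\begin{equation}\label{eq:four}
g(z)\,g(z+s+s')\ge c^2g(z+s)\,g(z+s')\qquad\text{for all }z,s,s'\ge0 .
\end{equation}
We show that $\rho^*\ge c\rho_\infty$. Let $U$ and $V$ be CM, with Bernstein measures $M$ and $N$. Integrating (\ref{eq:four}) in $s$ and $s'$ gives, for each $\xi\ge0$,
\[
c^2\left\{\int g(\varepsilon\xi+\varepsilon s)N({\rm d}s)\right\}^2
\le g(\varepsilon\xi)\iint g(\varepsilon\xi+\varepsilon s+\varepsilon s')N({\rm d}s)N({\rm d}s').
\]
Take square roots, integrate against $M({\rm d}\xi)$ and use Cauchy--Schwarz. Products of CM functions correspond to convolutions of measures, so
\begin{equation}\label{eq:UV}
c\,L_\varepsilon[UV]\le\big(L_\varepsilon[U]\,L_\varepsilon[UV^2]\big)^{1/2}.
\end{equation}
For $c=1$, this kind of preservation of log-convexity is known in reliability theory; see Bad\'ia and Sang\"uesa (2015).

By Step 1 we may take $r_1=r_2=r$. Put $y=x+t^{2a/\gamma}$, $y'={\rm d}y/{\rm d}t$, and
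\[
U_1=\frac{y'\,y^{b-1-\delta}}{(r^2+y^b)^{\kappa_1+1}},\qquad
U_2=\frac{\delta r^2\,y'\,y^{-1-\delta}}{(r^2+y^b)^{\kappa_1+1}},\qquad
V=(r^2+y^b)^{-(\nu_2-\nu_1)/2}.
\]
These functions of $t$ are CM, because $y$ is a Bernstein function, $b\le1$ and $\delta\ge0$. Differentiating (\ref{eq:FM}) gives
\[
-\rho_{ij}\phi_{ij}'=\pi^{-d/2}B_{ij}\,\mu_{ij}\left(U_1+\frac{U_2}{\mu_{ij}}\right)V^{i+j-2}.
\]
Let $T_{ij}=L_\varepsilon[U_1V^{i+j-2}]+\mu_{ij}^{-1}L_\varepsilon[U_2V^{i+j-2}]$. From (\ref{eq:UV}), the inequality $\mu_{12}\ge\sqrt{\mu_1\mu_2}$ and Cauchy--Schwarz, we get $cT_{12}\le(T_{11}T_{22})^{1/2}$. Hence (\ref{eq:crit}) holds whenever $|B_{12}|\mu_{12}\le c\,(B_{11}\mu_1B_{22}\mu_2)^{1/2}$, that is, whenever $|\rho_{12}|\le c\rho_\infty$.

\medskip
\noindent\emph{Step 3: for $\gamma=1/4$, inequality (\ref{eq:four}) holds with $c=1$.}
It suffices to show that $g$ is log-convex. By (\ref{eq:g}), for $z>0$,
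\[
g(z)g''(z)-g'(z)^2=\frac12\int_0^\infty\!\!\int_0^\infty(t-s)^2e^{-z(t+s)}\sin(t^4)\sin(s^4)\,{\rm d}t\,{\rm d}s ,
\]
and the integral converges absolutely. Substitute $t=v\zeta$ and $s=v(1-\zeta)$, with Jacobian $v$, and put $w_\pm=|\zeta^4\pm(1-\zeta)^4|$. The right side becomes
\[
\frac14\int_0^1(2\zeta-1)^2\int_0^\infty v^3e^{-zv}\{\cos(w_-v^4)-\cos(w_+v^4)\}\,{\rm d}v\,{\rm d}\zeta .
\]
The change of variable $u=v^4$ brings back the same stable density:
\[
\int_0^\infty v^3e^{-zv}\cos(wv^4)\,{\rm d}v=\frac14\int_0^\infty e^{-zu^{1/4}}\cos(wu)\,{\rm d}u=\frac\pi4P_z(w).
\]
Since $w_-\le w_+$ and $P_z$ is decreasing,
\[
g(z)g''(z)-g'(z)^2=\frac{\pi}{16}\int_0^1(2\zeta-1)^2\{P_z(w_-)-P_z(w_+)\}\,{\rm d}\zeta\ge0 .
\]
By Step 2, $\rho^*=\bar\rho=\rho_\infty$ for $a\le1/8$. As $\bar\rho$ does not depend on $a$, the identity $\bar\rho=\rho_\infty$ holds for all $a$. This completes the proof of (\ref{eq:sandwich}).

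\medskip
\noindent\emph{Step 4: for $\gamma=1$, inequality (\ref{eq:four}) holds with $c=\sqrt3/2$.}
Here $g(z)=1/(1+z^2)$. Put $\sigma=2z+s+s'$, $Q=(z+s)(z+s')$ and $Q_0=z(z+s+s')$, so that $0\le Q_0\le Q\le\sigma^2/4$. By the identity $(1+X^2)(1+Y^2)=(X+Y)^2+(1-XY)^2$, we must show that
\[
\sigma^2+(1-Q)^2\ge\tfrac34\{\sigma^2+(1-Q_0)^2\}.
\]
This is clear if $Q_0\ge1$. Otherwise $(1-Q_0)^2\le1$, and $\sigma^2/4+(1-Q)^2\ge Q+(1-Q)^2\ge3/4$. With Step 2, this proves the inequality in (c).

\medskip
\noindent\emph{Step 5: obstructions at high spatial frequency.}
Suppose that the model is valid, and let $y=1+|u|^{2a}$. By (\ref{eq:red}) and a diagonal congruence, $[x^{\mu_{ij}}\rho_{ij}F_{ij}(xy)]$ is a covariance in $u$. Letting $x\to\infty$ shows that
\[
\mathbf K(u)=\big[B_{ij}(1+|u|^{2a})^{-\mu_{ij}}\big]
\]
is a covariance. For $a<1$, take $\gamma=2a$ and let $G_k$ be a gamma variable with shape $k$ and unit scale. We have $-\frac{\rm d}{{\rm d}t}(1+t)^{-\mu}=\mu\,\E e^{-tG_{\mu+1}}$. The computation leading to (\ref{eq:crit}), applied to $\mathbf K$, therefore gives
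\begin{equation}\label{eq:up}
\frac{\rho^*}{\bar\rho}\le\frac{\{\E g(\varepsilon G_{\mu_1+1})\;\E g(\varepsilon G_{\mu_2+1})\}^{1/2}}{\E g(\varepsilon G_{\mu_{12}+1})}\qquad\text{for all }\varepsilon>0 .
\end{equation}

For $a=1/2$, fix $\nu_1$, put $\varepsilon=\sqrt2/\mu_2$ and let $\nu_2\to\infty$. The function $g$ is bounded and continuous. By the law of large numbers, the right side of (\ref{eq:up}) tends to $\{g(0)g(\sqrt2)\}^{1/2}/g(1/\sqrt2)=\sqrt3/2$. This completes (c).

Next let $1/8<a\le1/3$. We claim that $g_0g_2<g_1^2$ in (\ref{eq:exp}). For $a=1/3$ this holds because $g_2=0\neq g_1$. For $a<1/3$, the duplication and reflection formulas give $\Gamma(2z)\sin(\pi z)=\sqrt\pi\,2^{2z-1}\Gamma(\frac12+z)/\Gamma(1-z)$. Using this at $z=a,2a,3a$, we find
\[
\log\frac{g_0g_2}{g_1^2}=J(\tfrac12+2a)-J(1-2a),\qquad
J(z)=\log\frac{\Gamma(z-a)\Gamma(z+a)}{\Gamma(z)^2}.
\]
The function $J$ is strictly decreasing on $(a,\infty)$, because $(\log\Gamma)''$ is strictly decreasing. The claim follows, since $\frac12+2a>1-2a$ exactly when $a>1/8$.

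As $g$ is bounded, the remainder in (\ref{eq:exp}) is $O(z^3)$ uniformly in $z>0$. Using $\E G_k=k$ and $\E G_k^2=k(k+1)$, we obtain, for fixed $k$ and $\varepsilon\to0$,
\[
\log\E g(\varepsilon G_k)=\log g_0+\frac{g_2\varepsilon^2-2g_1\varepsilon}{2g_0}\,k+\frac{g_0g_2-g_1^2}{2g_0^2}\,\varepsilon^2k^2+O(\varepsilon^3).
\]
The terms that are affine in $k$ cancel in (\ref{eq:up}). The coefficient of $k^2$ is negative and $\mu_1\ne\mu_2$. So the right side of (\ref{eq:up}) is less than one for small $\varepsilon$, and $\rho^*<\bar\rho$.

Finally, let $1/3<a\le1$ and suppose that the model is valid with $\rho_{12}=\bar\rho$. Then $B_{12}\mu_{12}=(B_{11}\mu_1B_{22}\mu_2)^{1/2}$. Take $v_i=(-1)^i(B_{ii}\mu_i)^{-1/2}$ and $H(y)=\sum_{i,j}v_iv_jB_{ij}y^{-\mu_{ij}}$. We get
\[
-H'(y)=y^{-1}\big(y^{-\mu_1/2}-y^{-\mu_2/2}\big)^2,
\]
which has a double zero at $y=1$. Hence the non-constant covariance $\bv^\top\mathbf K(u)\bv=H(1+|u|^{2a})$ equals $H(1)+O(|u|^{6a})=H(1)+o(u^2)$ near the origin. By Fatou's lemma its spectral measure has zero second moment, so the covariance is constant. This contradiction shows that $\rho^*<\bar\rho$ and completes (b). \hfill$\square$

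\end{document}
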